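# Semiparametric Estimation of Physics Parameters from DIS and Hadronic Data without a Rate Condition on the PDF Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, ter Hoeve, Kuusela, Ubiali and Wasserman proved that a one-step correction of a preliminary fit estimates a Wilson coefficient efficiently when a Parton Distribution Function (PDF) is a nuisance parameter. Their theorem covers one coefficient and data linear in the PDF. It assumes an empirical process condition and a fit that converges faster than $n^{-1/4}$. We remove the first assumption, replace the second by consistency on noisy replicas of the data, and extend the result to hadronic data and to many coefficients. The estimator continues the one-step update to higher orders and evaluates it on data with added imaginary noise. Its finite-sample error bound involves neither the number of data points nor the dimension of the PDF space. Coverage remains correct for a decoupled fit that is close to the truth but inconsistent. For general analytic forward maps we identify a curvature index that decides when the $n^{-1/4}$ rate can be dispensed with, and we prove a matching lower bound that includes a logarithmic factor.

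## 1 Introduction

Measurements of physics parameters at hadron colliders depend on PDFs, which are fitted to much of the same data. A PDF fitted under the Standard Model (SM) can absorb part of a signal and bias the Wilson coefficients extracted with it. Simultaneous fits avoid this, but they must be repeated for each new physics scenario.

Zhu et al. [1] proposed to correct a preliminary estimate $(\hat c_0,\hat f_0)$ afterwards. They consider $n$ Deep Inelastic Scattering (DIS) measurements $y\sim\mathcal N(K_cf,\Sigma)$ and the efficient influence function $\varphi$. Their Theorem 1 states that the one-step estimator satisfies

$$\hat c-c=\varphi+o_p(n^{-1/2}) \tag{1.1}$$

under three assumptions:

- (A1) The efficient information is asymptotic to $\tau^2n$.
- (A2) The centred error in the estimated influence function is $o_p(n^{-1/2})$.
- (A3) The errors in $\hat c_0$ and in the fitted predictions are $o_p(n^{-1/4})$.

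Assumption (A2) is hard to verify for a neural network trained on the same data. Assumption (A3) excludes slowly converging fits, and in general it excludes a fit performed at $c=0$ when $c$ is fixed and nonzero. Hadronic processes and multiple coefficients are left open in [1].

Several lines of work bear on these restrictions. Sample splitting removes empirical process conditions for independent observations [2], and consistency is known to suffice in some problems where the nuisance enters linearly, such as instrumental variable regression [3]. Exact joint confidence regions exist for models linear in the nuisance [4]. With a quadratic nuisance dependence, however, the rate $n^{-1/4}$ cannot in general be improved for a black-box fit [5]. Finite-sample theory for profile estimators meets the same barrier as a bound of order $\sqrt n$ on an effective nuisance dimension [6].

Higher-order corrections pass this barrier under further structure [7–12]. The closest precedent is the work of Ibragimov, Nemirovskii and Khas'minskii [7, 8]. They estimate an explicit functional with Hilbert–Schmidt derivatives by an unbiased Taylor expansion, over sets whose widths decay polynomially. Later results for smooth functionals allow the dimension to approach the sample size [10, 11].

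We will show that for PDF problems no restriction on the nuisance dimension is needed. Let $N$ be the scale of the information, so that $N=n$ in [1], and let $\rho$ be the error of the preliminary fit. We attach to the forward map a *curvature index* $d$ and prove the following.

1. For DIS and hadronic data with bounded kernels, $d$ can be taken to be the number $p$ of physics parameters, however large the PDF space is.
2. The expansion (1.1) holds without (A2) under (A3). It also holds without (A2) for any fit that is consistent on replicas, provided that $d\log N=o(N)$.
3. When $\rho\to0$ no faster than $N^{-1/4}$, the expansion is attainable if $d=o(N)$ and $d$ is below a constant multiple of $N\log(1/\rho)/\log N$. No estimator attains it uniformly if $d\neq o(N)$, or if $d$ exceeds a larger constant multiple of that quantity.

The construction uses known devices: the Taylor correction of [7], Gaussian data splitting [13], antithetic noise [14], and debiasing by imaginary noise [15]. The lower bound uses information percolation [16]. The contributions here are the dimension-free control of the inverted forward map, the resulting theorem for PDF fits, and the sharp threshold.

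Sect. 2 describes the model and Sect. 3 the estimator. Sects. 4 and 5 treat DIS and hadronic data, and Sect. 6 concludes. The two theorems are stated and proved in Appendices A and B.

## 2 PDF Model

### 2.1 Forward Map

Let $\boldsymbol c\in\mathbb R^p$ collect the physics parameters. Let $f\in\mathcal H$ collect all PDF flavours on an interpolation grid, where $\mathcal H$ is a Euclidean space of any finite dimension. Linear sum rules are imposed by measuring $f$ from a reference PDF that obeys them.

Write $\vartheta=(\boldsymbol c,f)\in\mathbb H=\mathbb R^p\times\mathcal H$. The target is $c=\ell^\top\vartheta$ for a unit vector $\ell$, for example one Wilson coefficient.

The data are $y\sim\mathcal N(T(\vartheta),\Sigma)$ in $\mathbb R^n$, with $\Sigma$ known. Multiplying by $(N\Sigma)^{-1/2}$ gives

$$z=S(\vartheta)+N^{-1/2}\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n). \tag{2.1}$$

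We assume no relation between $N$, $n$ and $\dim\mathcal H$ unless one is stated. For a combination of DIS and hadronic observables,

$$S(\boldsymbol c,f)=E(\boldsymbol c)+K(\boldsymbol c)f+H(\boldsymbol c)(f\otimes f), \tag{2.2}$$

where $H(\boldsymbol c):\mathcal H\otimes\mathcal H\to\mathbb R^n$ sends a parton luminosity to cross sections. The dependence on $\boldsymbol c$ need not factorise. Our theorems apply to general analytic maps $S$, with (2.2) as the main example.

### 2.2 Curvature Index

Let $S_j=D^jS/j!$ and $J=S_1$. A $j$-linear map $A$ induces a linear map on the Hilbert tensor power $\mathbb H^{\otimes j}$, and we write $\|A\|_\otimes$ for the operator norm of that map. For scalar-valued $A$ this is the Hilbert–Schmidt norm. Symmetrisation does not increase it, and

$$\|A\circ(B_1\otimes\dots\otimes B_q)\|_\otimes\le\|A\|_\otimes\prod_i\|B_i\|_\otimes . \tag{2.3}$$

Complexified spaces carry their Hermitian norms.

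Fix $L\ge1$ and an integer $d\geq1$. We say that $S$ has *curvature index $d$ at $\vartheta$* if it extends holomorphically to the complex ball $\|\vartheta'-\vartheta\|<1/L$ and satisfies there

$$\|S_j(\vartheta')\|_\otimes\le L^j\,d^{(j-1)/2},\qquad j\ge1. \tag{2.4}$$

**Proposition 1.** *Let $S$ have the form (2.2), with $\|f\|\le L_0$ and $L_0\ge1$. Suppose that $E$, $K$ and $H$ extend holomorphically to $\|\boldsymbol c'-\boldsymbol c\|<2/L_0$, with operator norms at most $L_0$. Then (2.4) holds with $d=p$ and with $L$ depending only on $L_0$.*

*Proof.* Take $(\boldsymbol c',f')$ within $1/L_0$ of $\vartheta$, and write

$$S(\boldsymbol c'+u,f'+h)=X_0(u)+X_1(u)h+X_2(u)(h\otimes h).$$

The operators $X_s(u)$ on $\mathcal H^{\otimes s}$ are holomorphic for $\|u\|<1/L_0$, with norms bounded in terms of $L_0$. By Cauchy's inequality and polarisation, their Taylor coefficients obey

$$\|X_{s,a}[u_1,\dots,u_a]\|\le C^{a+1}\prod_i\|u_i\|,\qquad C=C(L_0).$$

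The tensor $S_j$ is the symmetrisation of $X_{0,j}+X_{1,j-1}+X_{2,j-2}$, where the last term is absent for $j=1$. Expand $j-1$ of the parameter slots of the first term, and all parameter slots of the other two, in an orthonormal basis of $\mathbb C^p$. Each term then has the form

$$\sum_\alpha e_\alpha\otimes x_\alpha\longmapsto\sum_\alpha Y_\alpha x_\alpha,$$

with at most $p^{j-1}$ indices $\alpha$ and with $\|Y_\alpha\|\le C^{j+1}$. By Cauchy–Schwarz its norm is at most $C^{j+1}p^{(j-1)/2}$. ∎

Treating every coordinate as a parameter shows that any bounded holomorphic map has index $\dim\mathbb H$. The gain in Proposition 1 comes from the fact that a cross section is a bounded linear function of the luminosity.

## 3 Higher-Order Semiparametric Inference

### 3.1 Efficient Influence Function

Write $J=J(\vartheta)$ and $J_b=J(b)$, and let $J_b^+=(J_b^\top J_b)^{-1}J_b^\top$. The efficient influence function in (2.1) is

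$$\varphi=N^{-1/2}g^\top\epsilon,\qquad g^\top=\ell^\top J^+ .$$

A linearisation at a nearby point $b$ will produce instead the vector

$$g_b^\top=\ell^\top(J_b^+J)^{-1}J_b^+ . \tag{3.1}$$

We have $g_\vartheta=g$ and $J^\top g_b=\ell$. Since $g$ lies in the range of $J$,

$$\|g_b\|^2=\|g\|^2+\|g_b-g\|^2. \tag{3.2}$$

### 3.2 Estimation Strategy

For a real base point $b$ and any $z'\in\mathbb C^n$, define

$$u_1=J_b^+\{z'-S(b)\},\qquad u_j=-J_b^+\sum_{q=2}^{j}\ \sum_{\substack{j_1+\dots+j_q=j\\ j_i\ge1}}S_q(b)[u_{j_1},\dots,u_{j_q}], \tag{3.3}$$

and put

$$\psi_b(z')=\ell^\top(b+u_1+\dots+u_k).$$

This is a polynomial in $z'$ of degree at most $k$, with real coefficients. For $k=1$ it is the one-step estimator. Every order uses the same matrix $J_b^+$, so no further fit is involved.

A *fit* is any measurable map from data to $\mathbb H$, possibly using an independent random seed. Choose $\gamma>0$ and put $\sigma^2=1+\gamma^{-2}$. The procedure has four steps.

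1. Draw $w,w'\sim\mathcal N(0,I_n)$, independent of each other and of the data.
2. Apply the fit to the two replicas $z\pm\gamma N^{-1/2}w$, obtaining $\hat\vartheta^\pm$.
3. Form the complementary data $\tilde z^\pm=z+N^{-1/2}(\mp w/\gamma+\mathrm i\sigma w')$.
4. Compute

$$\hat c^\pm=\operatorname{Re}\psi_{\hat\vartheta^\pm}(\tilde z^\pm),\qquad \hat g^\pm=\operatorname{Re}\nabla\psi_{\hat\vartheta^\pm}(\tilde z^\pm),\qquad \hat c=\tfrac12(\hat c^++\hat c^-). \tag{3.4}$$

If (3.3) is undefined at a fitted point, the outputs are set to zero. With $z_{\alpha/2}$ the usual normal quantile, the confidence interval is

$$\hat c\pm z_{\alpha/2}\|\hat g^+\|/\sqrt N. \tag{3.5}$$

Each replica is independent of its complementary data, which makes (A2) unnecessary. The imaginary noise makes each polynomial unbiased for its value at the noiseless data, so that only a truncation error of order $\rho^{k+1}$ remains. Averaging over the two signs cancels the added noise at first order. Finally, the curvature index bounds the variance of the higher orders.

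For $\gamma=1$ the replicas have the distribution of ordinary Monte Carlo replicas. If the fit is a decoupled one, the same two SM PDFs serve for every new physics scenario.

## 4 Application: DIS Data

The model of [1] has $p=1$, $N=n$ and $K_cf=\boldsymbol\nu(c)\odot\mathbf T_{\rm SM}(f)$, with $\nu=1+ck_{\rm lin}+c^2k_{\rm quad}$. We assume the following boundedness conditions:

- $c$, $k_{\rm lin}$, $k_{\rm quad}$ and $1/\nu$ are bounded;
- the experimental correlation matrix has bounded condition number;
- $\|K_cf\|_{\Sigma^{-1}}=O(\sqrt n)$.

These are not listed in Theorem 1 of [1], although its remainder estimate needs bounds of this kind.

Let $\mathcal H$ be the admissible PDF perturbations, modulo those invisible to the data, with norm $\|h\|^2=n^{-1}\|K_ch\|^2_{\Sigma^{-1}}$. The estimator does not depend on this choice of norm. Multiplication by $\boldsymbol\nu(c')/\boldsymbol\nu(c)$ is bounded in the $\Sigma^{-1}$ norm for complex $c'$ near $c$, so Proposition 1 gives $d=1$.

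Let $\delta=\dot K_cf-K_ch^*$ be the efficient direction of [1], where $K_ch^*$ is the $\Sigma^{-1}$-orthogonal projection of $\dot K_cf$ onto the PDF directions. Then

$$\|J(u,h)\|^2=u^2\,n^{-1}\|\delta\|_{\Sigma^{-1}}^2+\|h+uh^*\|^2,$$

and $\|h^*\|$ is bounded. Hence (A1) with $\tau>0$ bounds $J$ from below. Moreover $\|g\|^2\to1/\tau^2$, and $\varphi$ is the influence function of [1].

We read the norm in (A3) as the per-measurement norm above. Using the unnormalised $\Sigma^{-1}$ norm would only make (A3) stronger. Corollary 1 in Appendix A now gives (1.1), with limiting variance $1/\tau^2$, in two ways:

- under (A1) and (A3) alone, with $k=1$ and $\gamma=n^{-1/4}$;
- under (A1) and consistency of the replica fits, with $k=\lceil\log n\rceil$ and any fixed $\gamma$.

The higher orders are needed for the second statement. Take $S(c,f)=(f,(1+c)f)$ with scalar $f$. On noiseless data the one-step estimator has error exactly $(c-\hat c_0)(f-\hat f_0)/\hat f_0$, so the exponent in (A3) cannot be lowered for that estimator.

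## 5 Application: Hadronic Data

Consider a leading-order model in which $f$ is constant on each of $m$ equal bins, with $\|f\|^2=m^{-1}\sum_\alpha f_\alpha^2$. The measurements are independent.

- DIS data at two scales $a=1,2$ measure $\nu_a(c)f_\alpha$, with variance $m/N$.
- Double-differential Drell–Yan data measure $\nu_{\alpha\beta}(c)f_\alpha f_\beta$, with variance $m^2/N$.

Suppose the factors $\nu$ are holomorphic and uniformly bounded on a fixed disc around $c$.

In orthonormal coordinates, $H(c)$ multiplies the entries of a luminosity by $\nu_{\alpha\beta}(c)$. Its norm is therefore $\max|\nu_{\alpha\beta}|$ for every $m$, and Proposition 1 gives $d=1$. If $\nu_1\nu_2'\ne\nu_2\nu_1'$ at $c$ and $\|f\|$ is bounded above and below, the DIS data already bound $J$ from below. Adding the hadronic data can only increase $\|Jh\|$.

Thus any fit that is consistent on replicas yields an efficient estimate of $c$ from the combined data. This holds even when $m\gg N$, where every single measurement is dominated by noise.

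The same conclusion applies to any model covered by Proposition 1 whose Jacobian is bounded below, as long as $p\log N=o(N)$. If the fit converges at some polynomial rate, $p=o(N)$ suffices. Remark 3 shows that this last condition cannot be weakened.

## 6 Discussion and Conclusion

The conclusion of the one-step theorem of [1] can be reached without its empirical process condition and without any rate of convergence, for hadronic as well as DIS data. The cost is two replica fits and $O(\log N)$ linear solves with each fitted Jacobian. The quantity that limits the method is the curvature index, which for bounded kernels does not grow with the PDF space.

The results have limitations. The statements without a rate assume consistency at a slightly inflated noise level. The guarantee for inconsistent fits holds within a fixed radius that we have not optimised. The kernel bounds must hold in a norm in which the linearised problem is well conditioned, which excludes hadronic data that depend strongly on otherwise unconstrained PDF directions. We have made no numerical study.

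## A Validity of the Corrected Estimator

**Theorem 1.** *In the model (2.1), assume:*

- *(B1) $\|J(\vartheta)h\|\ge\|h\|/L$ for all $h\in\mathbb H$;*
- *(B2) $S$ has curvature index $d$ at $\vartheta$, with constant $L$.*

*There are constants $C\ge1$ and $0<\rho_0\le1/(eC)$, depending only on $L$, with the following property. For any fit, any $k\ge1$, $\gamma>0$ and $\rho\le\rho_0$, set*

$$\Delta=\sqrt N\,(C\rho)^{k+1}+\sigma(C\rho)^k+V_k,\qquad V_k^2=\sum_{j=2}^k j!\,(C\sigma^2)^j\Big(\frac dN\Big)^{j-1}.$$

*(a) Conditionally on $\hat\vartheta^\pm$, whenever $\|\hat\vartheta^\pm-\vartheta\|\le\rho$, each of*

$$\sqrt N(\hat c^\pm-c)-g_{\hat\vartheta^\pm}^\top(\epsilon\mp w/\gamma)\qquad\text{and}\qquad \hat g^\pm-g_{\hat\vartheta^\pm}$$

*has root mean square at most $\Delta$. Here the conditioning is on one fit at a time.*

*(b) Let $\vartheta_*$ be nonrandom, with $\|\vartheta_*-\vartheta\|\le\rho$. Let $\Omega$ be the event that both fits are within $\rho$ of $\vartheta$ and within $r$ of $\vartheta_*$. Then each of*

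$$\big\{\sqrt N(\hat c-c)-g_{\vartheta_*}^\top\epsilon\big\}\mathbf 1_\Omega\qquad\text{and}\qquad(\hat g^+-g_{\vartheta_*})\mathbf 1_\Omega$$

*has root mean square at most $\Delta+C\sigma r$. In addition, $\|g_{\vartheta_*}\|^2\le\|g\|^2+C\|\vartheta_*-\vartheta\|^2$.*

**Corollary 1.** *Let $N\to\infty$ with $L$ fixed. Then*

$$\hat c-c=\varphi+o_p(N^{-1/2}), \tag{A.1}$$

*and the interval (3.5) has asymptotic coverage $1-\alpha$, in each of the following cases.*

1. *The fit to the original data has error $o_p(N^{-1/4})$, $n=O(N)$, $k=1$ and $\gamma=N^{-1/4}$.*
2. *The replica fits have error $o_p(N^{-1/(2k+2)})$, $k$ and $\gamma$ are fixed, and either $k=1$ or $d=o(N)$.*
3. *The replica fits have error $o_p(1)$, $\gamma$ is fixed, $k=\lceil\log N\rceil$ and $d\log N=o(N)$.*

**Corollary 2.** *Let $\gamma$, $k$ and $d$ be as in case 3, but do not assume consistency.*

1. *If $\|\hat\vartheta^\pm-\vartheta_*\|=o_p(1)$ for nonrandom $\vartheta_*$ with $\|\vartheta_*-\vartheta\|\le\rho_0/2$, then $\sqrt N(\hat c-c)=g_{\vartheta_*}^\top\epsilon+o_p(1)$, and (3.5) has asymptotic coverage $1-\alpha$.*
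2. *If only $P(\|\hat\vartheta^+-\vartheta\|\le\rho_0)\to1$, then $\hat c^+\pm z_{\alpha/2}\,\sigma\|\hat g^+\|/\sqrt N$ has asymptotic coverage $1-\alpha$.*

**Remark 1.** Assumption (B1) plays the role of (A1), and (B2) concerns only the forward map. Nothing is assumed about the complexity, continuity or stability of the fit.

**Remark 2.** Corollary 2 applies to a decoupled fit that has absorbed part of a fixed signal. The absorbed signal does not bias $\hat c$ at order $N^{-1/2}$. In case 1 of that corollary, the loss of efficiency is quadratic in the limiting error of the fit.

**Proof of Theorem 1.** Below, $C$ depends only on $L$ and may increase from line to line. The radius $\rho_0$ is fixed at the end.

*Step 1: inverting the forward map.* The case $j=1$ of (2.4) and Cauchy's inequality show that $J(\cdot)$ is $2L^2$-Lipschitz on the complex ball of radius $1/(2L)$ about $\vartheta$.

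Put $r_1=1/(8L^3)$, and let $b$ be real with $\|b-\vartheta\|\le r_1/12$. By (B1), $\|J_b^+\|\le2L$. Define

$$G(u)=J_b^+\{S(b+u)-S(b)\}.$$

For complex $\|u\|\le r_1$ we have $\|DG(u)-I\|\le4L^3\|u\|\le\frac12$. So for $\|x\|<r_1/2$, the map $u\mapsto x+u-G(u)$ is a contraction of that ball into itself. Its fixed point $\Phi(x)$ defines a holomorphic inverse of $G$, with

$$\|\Phi(x)\|\le2\|x\|,\qquad\|D\Phi(x)\|\le2.$$

Comparing powers of $t$ in $G(\Phi(tx))=tx$ gives the recursion (3.3). Hence

$$\psi_b(z')=\ell^\top\big\{b+\Phi^{[k]}\big(J_b^+(z'-S(b))\big)\big\}, \tag{A.2}$$

where $\Phi^{[k]}$ is the Taylor polynomial of degree $k$ of $\Phi$ at zero.

*Step 2: the inverse has the same curvature index.* Fix $\|x\|<r_1/2$. Let $\Phi_j$ and $G_q$ be the Taylor coefficients of $\Phi$ at $x$ and of $G$ at $\Phi(x)$. Then $\Phi_1=G_1^{-1}$, and for $j\ge2$,

$$\Phi_j=-G_1^{-1}\operatorname{Sym}\sum_{q=2}^j\ \sum_{j_1+\dots+j_q=j}G_q\circ(\Phi_{j_1}\otimes\dots\otimes\Phi_{j_q}).$$

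By (B2), $\|G_q\|_\otimes\le2L^{q+1}d^{(q-1)/2}$.

Put $a_j=d^{-(j-1)/2}\|\Phi_j\|_\otimes$. Since $(q-1)+\sum_i(j_i-1)=j-1$, the powers of $d$ cancel when (2.3) is applied. We obtain

$$a_1\le2,\qquad a_j\le4L\sum_{q=2}^jL^q\sum_{j_1+\dots+j_q=j}a_{j_1}\cdots a_{j_q}.$$

By induction, $a_j$ is at most the $j$th Taylor coefficient of the solution of

$$a(t)=2t+\frac{4L^3a(t)^2}{1-La(t)},\qquad a(0)=0.$$

This solution is analytic at zero by the implicit function theorem, and it depends only on $L$. Therefore

$$\|\Phi_j(x)\|_\otimes\le C^jd^{(j-1)/2}\qquad\text{for all }\|x\|<r_1/2. \tag{A.3}$$

*Step 3: truncation.* Let $0<\|x\|\le r_1/8$ and $R=r_1/(4\|x\|)\ge2$. Apply Cauchy's inequality on $|t|=R$ to the functions $t\mapsto\Phi(tx)$ and $t\mapsto\Phi_j(tx)$.

The coefficient of $t^l$ in the first function has norm at most $r_1R^{-l}/2$. In the second it has norm at most $C^jd^{(j-1)/2}R^{-l}$. The $j$th Taylor coefficient $\Phi^{[k]}_j(x)$ of the truncated map is the sum of the latter coefficients over $l\le k-j$. Summing geometric series gives

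$$\begin{gathered}\|\Phi^{[k]}(x)-\Phi(x)\|\le(C\|x\|)^{k+1},\qquad\|D\Phi^{[k]}(x)-D\Phi(x)\|\le(C\|x\|)^k,\\ \|\Phi^{[k]}_j(x)\|_\otimes\le C^jd^{(j-1)/2}.\end{gathered} \tag{A.4}$$

These bounds are immediate at $x=0$.

Now suppose $\|b-\vartheta\|\le\rho\le r_1/12$. Put $\mu=S(\vartheta)$ and $x=J_b^+(\mu-S(b))=G(\vartheta-b)$. Then

$$\|x\|\le3\rho/2,\qquad\Phi(x)=\vartheta-b,\qquad D\Phi(x)=(J_b^+J)^{-1}.$$

Let $\psi_j=D^j\psi_b(\mu)/j!$. From (A.2), (A.4) and (2.3),

$$|\psi_b(\mu)-c|\le(C\rho)^{k+1},\qquad\|\nabla\psi_b(\mu)-g_b\|\le(C\rho)^k,\qquad\|\psi_j\|_\otimes\le C^jd^{(j-1)/2}. \tag{A.5}$$

*Step 4: the noise.* The Gaussian vectors $\epsilon\pm\gamma w$ and $\epsilon\mp w/\gamma$ are uncorrelated, hence independent. Conditionally on $\hat\vartheta^\pm=b$ we therefore have

$$\tilde z^\pm=\mu+N^{-1/2}\zeta,\qquad\zeta=\epsilon\mp w/\gamma+\mathrm i\sigma w',$$

where the real and imaginary parts of $\zeta$ are independent $\mathcal N(0,\sigma^2I_n)$ vectors.

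Distinct monomials $\zeta^\alpha$ are orthogonal, and $\mathbb E|\zeta^\alpha|^2=\alpha!\,(2\sigma^2)^{|\alpha|}$. It follows that terms of different degrees are orthogonal, and that a symmetric scalar $j$-tensor $A$ satisfies

$$\mathbb E\big|A[\zeta^{\otimes j}]\big|^2=j!\,(2\sigma^2)^j\|A\|_\otimes^2. \tag{A.6}$$

Since $\psi_b$ is a polynomial, the expansion

$$\sqrt N\{\psi_b(\tilde z^\pm)-\psi_b(\mu)\}=\nabla\psi_b(\mu)^\top\zeta+\sum_{j=2}^kN^{-(j-1)/2}\psi_j[\zeta^{\otimes j}]$$

is exact. By (A.5) and (A.6), the last sum has mean square at most $V_k^2$. Take real parts and use the first two bounds in (A.5). This proves the first claim of (a).

Applying (A.6) to each coordinate of the gradient gives

$$\mathbb E\|\nabla\psi_b(\tilde z^\pm)-\nabla\psi_b(\mu)\|^2=\sum_{j=2}^kj\cdot j!\Big(\frac{2\sigma^2}N\Big)^{j-1}\|\psi_j\|_\otimes^2\le V_k^2,$$

after increasing $C$. With (A.5), this proves the second claim of (a).

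*Step 5: averaging.* For $\|b-\vartheta\|\le r_1/12$, the matrices $J_b^+$ and $(J_b^+J)^{-1}$ are bounded and Lipschitz in $b$. Thus $g_b$ is $C$-Lipschitz, and (3.2) gives the last claim of (b).

Replace $g_{\hat\vartheta^\pm}$ in (a) by $g_{\vartheta_*}$. On the event that this one fit is within $\rho$ of $\vartheta$ and within $r$ of $\vartheta_*$, independence shows that the replacement costs at most $C\sigma r$ in root mean square. This event contains $\Omega$. Averaging over the two signs cancels the terms $\mp g_{\vartheta_*}^\top w/\gamma$, and Minkowski's inequality gives (b).

Finally, take $\rho_0=\min\{r_1/12,\,1/(eC)\}$. ∎

**Proof of Corollaries 1 and 2.** The ratio of consecutive terms of $V_k^2$ is at most $Ck\sigma^2d/N$. Hence

$$V_k^2\le4C^2\sigma^4d/N\qquad\text{whenever }Ck\sigma^2d/N\le\tfrac12, \tag{A.7}$$

and $V_1=0$. If $k\ge\log N$, then $(C\rho_0)^k\le1/N$. Also $\|g_b\|\ge1/L$, because $J^\top g_b=\ell$. So coverage will follow from the expansions and from the consistency of $\hat g^+$.

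For Corollary 1, apply Theorem 1(b) with $\vartheta_*=\vartheta$ and $r=\rho$. In cases 2 and 3, choose a nonrandom $\rho$ of the stated order with $P(\Omega)\to1$. Then $\Delta+C\sigma\rho\to0$.

In case 1, the likelihood ratio of a replica with respect to the original data has second moment

$$(1-\gamma^4)^{-n/2}=(1-1/N)^{-n/2}=O(1).$$

By Cauchy–Schwarz, the replica fits also have error $o_p(N^{-1/4})$. Since $\sigma\le2N^{1/4}$, again $\Delta+C\sigma\rho\to0$.

For Corollary 2, take $\rho=\rho_0$, so that $\Delta\to0$. Its first case is Theorem 1(b) with $r\to0$. Its second case follows from Theorem 1(a), because $g_{\hat\vartheta^+}^\top(\epsilon-w/\gamma)/(\sigma\|g_{\hat\vartheta^+}\|)$ is standard normal given $\hat\vartheta^+$. ∎

## B Sharpness of the Conditions

In the next theorem the parameter lies within $\rho$ of zero. The fit that always returns zero therefore has error at most $\rho$, and running it on further replicas supplies no information.

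**Theorem 2.** *Let $j\ge2$ and $d\geq1$ be integers, and let $0<\rho\le\frac12$. Assume that $\min\{N\rho^2,d\}\ge2^{20}j^2$. There is a polynomial forward map satisfying (B1) and (B2), with $L=2$, at every $\|\vartheta\|\le\rho$, such that every estimator $\tilde c$ obeys*

$$\sup_{\|\vartheta\|\le\rho}P_\vartheta\left(|\tilde c-c-\varphi|\ge\frac{8^{-j}}2\min\Big\{\rho^j,\ \sqrt{j!\,d^{\,j-1}/N^j}\Big\}\right)\ge\frac14. \tag{B.1}$$

**Corollary 3.** *Let $\rho_N\to0$ with $\liminf N^{1/4}\rho_N>0$, and put $k_N=\log N/\log(1/\rho_N)$. Fix $L\ge2$ and $\gamma=1$. Consider all models satisfying (B1) and (B2) with index $d_N$, together with fits whose replica error is at most $\rho_N$ with probability tending uniformly to one. There is a constant $\kappa=\kappa(L)>0$ such that:*

1. *If $d_N=o(N)$ and $d_Nk_N\le\kappa N$, the estimator (3.4) with $k=\lceil2k_N\rceil$ satisfies (A.1) uniformly.*
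2. *If $d_N\ne o(N)$, or if $d_Nk_N\ge900N$, no estimator satisfies (A.1) uniformly.*

**Remark 3.** For fit errors $\rho_N=N^{-s}$ with $s>0$, Corollaries 1 and 3 give a complete answer: (A.1) is uniformly attainable if and only if $s>1/4$ or $d_N=o(N)$.

For $j=2$ the model below has the form (2.2), with physics parameters $(c,F_1)$ and PDF $F_2$. So at rates no faster than $N^{-1/4}$, the condition $p=o(N)$ is necessary within the class of Proposition 1. This quadratic obstruction is related to the one in [5]. The logarithm in Corollary 3 comes from models of growing degree, which belong to the general analytic class but are not of the form (2.2) with bounded $p$.

**Proof of Theorem 2.**

*Step 1: the model.* Let $f=(F_1,\dots,F_j)$. Here $F_1$ is a row vector of length $d$, $F_j$ is a column vector of length $d$, and the other blocks are $d\times d$ matrices. All blocks carry the Frobenius norm. Set

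$$A(f)=\alpha F_1F_2\cdots F_j,\qquad\alpha^2=j!/2^j,\qquad S(c,f)=\big(f,\ c-A(f)\big).$$

Fix a complex $f'$ with $\|f'\|\le1$. The part of degree $l$ of $h\mapsto A(f'+h)$ is a sum over the sets $\mathcal I$ of $l$ blocks in which $h$ is inserted.

For each $\mathcal I$, the array of coefficients is $\alpha$ times the tensor product of the matrix products lying before, between and after these blocks. An empty product between two chosen blocks is the identity, of norm $\sqrt d$. The array therefore has norm at most $\alpha\, d^{(l-1)/2}\prod_{i\notin\mathcal I}\|F_i'\|$.

Different sets $\mathcal I$ give different monomials, and every monomial is squarefree. Passing to the symmetric tensor thus divides the sum of squared coefficients by $l!$. For $1\le l\le j$ we get

$$\|A_l(f')\|_\otimes^2\le\frac{\alpha^2d^{\,l-1}}{l!}\sum_{|\mathcal I|=l}\ \prod_{i\notin\mathcal I}\|F_i'\|^2\le\frac{\alpha^2d^{\,l-1}}{l!\,(j-l)!}\le d^{\,l-1}.$$

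In particular $\|\nabla A\|\le1$, so $J$ and $J^{-1}$ have norm at most 2. This verifies (B1) and (B2). If $\epsilon_f$ and $\epsilon_0$ denote the noise in the two components of the data, then

$$\varphi=N^{-1/2}\{\epsilon_0+\nabla A(f)^\top\epsilon_f\}.$$

*Step 2: the prior.* Form a graph with layers $0,\dots,j$ of sizes $1,d,\dots,d,1$, joining all pairs of vertices in consecutive layers. Give the vertices independent uniform signs. Let $v_i$ be the sign vector of layer $i$, normalised to length one. Put

$$\beta=\min\Big\{\frac{N\rho^2}{4j},\ \frac{d^{1-1/j}}{32}\Big\},\qquad F_i=\sqrt{\beta/N}\;v_{i-1}v_i^\top,\qquad c=A(f).$$

Then $c=aU$, where $U=v_0v_j$ is a uniform sign and $a=\alpha(\beta/N)^{j/2}$.

We have $\|f\|\le\rho/2$ and $a\le\rho/2$, so $\|\vartheta\|\le\rho$. Using $j!\ge(j/e)^j$, we see that $a/2$ is at least the threshold in (B.1). The assumption of the theorem gives $\beta\ge32j$.

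The last data coordinate is $z_0=N^{-1/2}\epsilon_0$, which is independent of the signs. After multiplication by $\sqrt N$, the other coordinates are indexed by the edges and have the form $\theta X+Z$. Here $X$ is the product of the two signs on the edge and $Z$ is standard normal. We have $\theta^2=\beta/d$ for edges meeting layer $0$ or layer $j$, and $\theta^2=\beta/d^2$ for all other edges.

*Step 3: the data reveal little about $U$.* We follow the comparison with erasure channels of [16] and include the argument.

Let $Y=\theta X+Z$ with $\theta^2\le\frac14$. Let $\mathsf i(\pi)=I(X;Y)$ and $\mathsf h(\pi)$ be the mutual information and the entropy of $X$ when $P(X=1)=\pi$. With $p_\pm$ the two conditional densities of $Y$,

$$-\pi(1-\pi)\,\mathsf i''(\pi)=\pi(1-\pi)\int\frac{(p_+-p_-)^2}{\pi p_++(1-\pi)p_-}\le\min\{\pi,1-\pi\}\,(e^{4\theta^2}-1)\le4\theta^2 .$$

Since $\mathsf h''=-1/\{\pi(1-\pi)\}$, the function $4\theta^2\mathsf h-\mathsf i$ is concave. By Jensen's inequality, every Markov chain $U\to X\to Y$ satisfies

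$$I(U;Y)\le4\theta^2I(U;X).$$

The right side is the information obtained when $X$ is revealed with probability $4\theta^2$ and erased otherwise. Apply this inequality to one edge at a time, conditionally on the observations on all other edges. It follows that $I(U;z)$ is at most the information about $U$ when each edge is independently revealed with its probability $4\theta^2$.

If the revealed edges do not connect layer $0$ to layer $j$, they carry no information about $U$. Indeed, flipping all signs in the component of layer $0$ changes $U$ and preserves every revealed product.

A self-avoiding connecting path has length $l\ge j$ and contains exactly two end edges. There are at most $d(2d)^{l-2}$ such paths of length $l$. The probability of a connection is therefore at most

$$\sum_{l\ge j}d(2d)^{l-2}\Big(\frac{4\beta}d\Big)^2\Big(\frac{4\beta}{d^2}\Big)^{l-2}\le\frac d2\Big(\frac{8\beta}d\Big)^j\le\frac1{32}.$$

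Thus $I(U;z)\le(\log2)/32$. By Pinsker's inequality, the laws of $z$ given $U=1$ and $U=-1$ are at total variation distance at most $\sqrt{2I(U;z)}<0.21$. Every guess of $U$ is therefore wrong with probability at least $0.39$.

*Step 4: conclusion.* We have

$$\tilde c-z_0-aU=(\tilde c-c-\varphi)+N^{-1/2}\nabla A(f)^\top\epsilon_f .$$

Given $f$, the last term is centred with variance $ja^2/\beta$. By Chebyshev's inequality, its absolute value is at least $a/2$ with probability at most $4j/\beta\le1/8$.

If both terms on the right are smaller than $a/2$ in absolute value, the sign of $\tilde c-z_0$ equals $U$. Hence $|\tilde c-c-\varphi|\ge a/2$ with probability at least $0.39-0.125>1/4$ under the prior. This proves (B.1). ∎

**Proof of Corollary 3.** For large $N$ we have $3\le k_N\le\log N$ and $C\rho_N\le\rho_N^{1/2}$.

With $k=\lceil2k_N\rceil$ this gives $(C\rho_N)^k\le1/N$. Taking $\kappa=1/(12C)$ ensures the condition in (A.7), since $k\le3k_N$ and $\sigma^2=2$. Part 1 now follows from Theorem 1(b) with $\vartheta_*=\vartheta$ and $r=\rho_N$.

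For part 2, suppose first that $d_N/N$ is bounded below along a subsequence. Theorem 2 with $j=2$ then gives a threshold of order at least $N^{-1/2}$ along that subsequence.

Otherwise $d_N=o(N)$ and $d_Nk_N\ge900N$, so $k_N\to\infty$. Take $j=\lfloor k_N/4\rfloor$. For large $N$ the assumption of Theorem 2 holds, and

$$(\rho_N/8)^j\ge\rho_N^{k_N/2}=N^{-1/2},\qquad jd_N\ge180N\ge64eN.$$

The second inequality implies

$$64^{-j}j!\Big(\frac{d_N}N\Big)^{j-1}\ge\frac j{64e}\Big(\frac{jd_N}{64eN}\Big)^{j-1}\ge\frac1{64e}.$$

The threshold in (B.1) is again at least a fixed multiple of $N^{-1/2}$, which rules out (A.1). ∎
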